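# A short proof of the genericity theorem for quadratic penalty embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Gómez Bofill states that the compactified quadratic penalty embedding is regular on $0\le t\le 1$, in the sense of Jongen, Jonker and Twilt, for an open and dense set of $C^3$ data. We give a short, self-contained proof in which all types of critical points are treated through one system of equations. Two degenerate configurations have to be excluded, as they tacitly are in the original proof. We prove the theorem in every other case and show that density fails in these two.

## 1 Introduction.

A penalty method can be viewed as following a curve of critical points of a one-parametric optimization problem. Pathfollowing algorithms [8] rely on these points belonging to the five types of Jongen, Jonker and Twilt [9], a property called JJT-regularity. It is generic among all one-parametric problems [9], and Rückmann and Tammer [11] obtained it by linear-quadratic perturbations. A penalty embedding admits far fewer perturbations, so these results do not apply to it.

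Gómez Bofill [6] proved genericity for the quadratic penalty embedding of Gollmer et al. [5]. Analogous theorems are known for an interior embedding [7] and for multiplier embeddings [3, 4]. The purpose of this paper is to simplify the proof in [6], the only one for this embedding that we know of.

Let $n\ge1$ and $m,s\ge0$. For data $(f,h,g)\in C^3(\mathbb R^n,\mathbb R^{1+m+s})$, the problem $\min\{f(x)\mid h(x)=0,\ g(x)\ge0\}$ is embedded in the family

$$
\begin{aligned}
\min\quad & tf(x)+(1-t)\|x-x^0\|^2+\|v-v^0\|^2+\|w-w^0\|^2\\
\text{s.t.}\quad & th(x)+(1-t)(v-v^0)=0,\\
& tg(x)+(1-t)(w-w^1)\ge0,\\
& p-\|x-x^1\|^2-\|v-v^0\|^2-\|w-w^1\|^2\ge0,
\end{aligned}\tag{1}
$$

which is problem (1) of [6]. The variables are $(x,v,w)\in\mathbb R^{n+m+s}$, and the constants satisfy throughout

$$
\|x^0-x^1\|^2+\|w^0-w^1\|^2<p,\qquad w^0_j>w^1_j\quad(1\le j\le s).\tag{2}
$$

The proof in [6] also uses $x^0\ne x^1$ and $w^0\ne w^1$, that is,

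$$
x^0\ne x^1,\qquad s\ge1,\tag{3}
$$

although the theorem there does not list these conditions. We determine exactly when they can be dropped.

That proof stratifies the symmetric matrices by rank. It uses separate Jacobian computations for the points with and without the linear independence constraint qualification (LICQ) and for $t=1$, and a further argument for Type 4. It then appeals to [11] to identify the types, and to their local stability to obtain openness.

Here we keep a multiplier for the objective function. JJT-regularity then says that the functions of a fixed finite list which vanish at a critical point have independent differentials there. Openness follows by compactness. For density, one rank computation covers $0<t\le1$, with or without the LICQ, and a single determinant replaces the stratification. Only Sard's theorem and the implicit function theorem are assumed.

Several ingredients are borrowed. Sard's theorem is applied to linear-quadratic perturbations as in [6, 11], and the argument at $t=0$ is that of [6]. The Fritz John system with normalized multipliers was used by Poore and Tiahrt [10], and a multiplier for the objective already occurs in the analysis of Type 4 in [8, 9]. Bordered determinants are standard test functions in numerical continuation. In the unconstrained setting, the passage from a regular critical curve to nondegenerate turning points by a higher-order perturbation can be found in [2].

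Section 2 states the result and reduces it to three claims and the end points $t=0,1$. Section 3 gives the proofs, assuming (3) at the end points. Section 4 settles the cases in which (3) fails.

Derivatives of scalar functions are row vectors, and $d_K$ is the subvector of $d$ with indices in $K$. Symmetric matrices are also regarded as bilinear forms.

## 2 Genericity result.

After a translation we may assume $x^1=0$, $v^0=0$, $w^1=0$. Put

$$
q=m+s,\quad r=q+1,\quad u=(v,w),\quad u^0=(0,w^0),\quad y=(x,u),\quad (c_0,\dots,c_q)=(f,h,g).
$$

The objective and the constraints of (1) become

$$
\begin{aligned}
G_0&=tc_0(x)+(1-t)\|x-x^0\|^2+\|u-u^0\|^2,\\
G_i&=tc_i(x)+(1-t)u_i\qquad(1\le i\le q),\\
G_r&=p-\|y\|^2.
\end{aligned}\tag{4}
$$

The equality constraints have indices in $I=\{1,\dots,m\}$. For an index set $K$ write $K_0=K\cup\{0\}$ and $T_K=\ker D_yG_K$. Let
$$L=\sum_i\lambda_iG_i,\qquad Q=D_y^2L,$$
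where multipliers outside the index set under consideration are zero.

Let $(y,t)$ be feasible, with active set $A\supseteq I$. It is a *generalized critical point* if $D_yL=0$ for some nonzero $\lambda\in\mathbb R^{A_0}$. Under the LICQ, $\lambda$ is unique up to a factor and $\lambda_0\neq0$. Otherwise choose $\lambda$ with $\lambda_0=0$. Put $Z=\{j\in A\setminus I\mid\lambda_j=0\}$. The types of [8, 9] are as follows.

* **Type 1.** The LICQ holds, $Z=\emptyset$, and $Q|T_A$ is nondegenerate.
* **Type 2.** The LICQ holds, $Z=\{j\}$, $Q$ is nondegenerate on $T_A$ and on $T_{A\setminus\{j\}}$, and $\gamma=\frac{d}{dt}G_j(\tilde y(t),t)\ne0$. Here $\tilde y(t)$ is the local curve of critical points of the problem without constraint $j$.
* **Type 3.** The LICQ holds, $Z=\emptyset$, the null space of $Q|T_A$ is a line $\mathbb R\eta$, and $\beta_1\beta_2\ne0$. Here $\mu\in\mathbb R^A$ solves $Q\eta+(D_yG_A)^T\mu=0$, and
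$$
\beta_1=D_y^3L(\eta,\eta,\eta)+3\sum_{i\in A}\mu_iD_y^2G_i(\eta,\eta),\qquad
\beta_2=D_tD_yL\,\eta+\mu^TD_tG_A .
$$
* **Type 4.** $D_yG_A$ has rank $|A|-1<n+q$, $Z=\emptyset$, $D_tL\ne0$, $Q|T_A$ is nondegenerate, and $Q(\eta^*,\eta^*)\ne0$. Here $\eta^*\in T_A$ is defined by $Q(\eta^*,\cdot)=D_yG_0$ on $T_A$.
* **Type 5** requires $|A|=n+q+1$. It cannot occur in (1), since $r\le n+q$.

**Definition 1.** $\mathcal R$ is the set of data $(f,h,g)$ for which every generalized critical point of (1) with $0\le t\le1$ has one of these types. In [6] it is denoted by $\Phi^{-1}(\mathcal F|_{[0,1]})$.

**Theorem 1.** *Assume (2). The set $\mathcal R$ is open in the strong topology of $C^3(\mathbb R^n,\mathbb R^{1+m+s})$. It is dense if and only if neither of the following holds:*

* *(E1) $x^0=x^1$ and $n\ge2$;*
* *(E2) $s=0$ and $2\le m\le n$.*

*In particular, $\mathcal R$ is open and dense under (3).*

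Density comes from a perturbation result. Let $\mathcal P$ be the finite-dimensional space of tuples $\pi=(\kappa,\ell_0,\dots,\ell_q)$, where $\kappa\in\mathbb R$ and the $\ell_i$ are affine functions on $\mathbb R^n$.

**Proposition 1.** *Assume (2), and that neither (E1) nor (E2) holds. Fix $C^3$ data $(\bar c_0,\dots,\bar c_q)$. For almost all $\pi\in\mathcal P$, the data*

$$
c_0=\bar c_0+\kappa\|x\|^2+\ell_0,\qquad c_i=\bar c_i+\ell_i\quad(1\le i\le q)\tag{5}
$$

*belong to $\mathcal R$.*

Both results rest on the following system. For $I\subseteq K\subseteq\{1,\dots,r\}$ and $z=(y,\lambda,t)$ with $\lambda\in\mathbb R^{K_0}$, put

$$
E_K=\big(D_yL,\ G_K,\ \|\lambda\|^2-1\big),\qquad B=D_yG_{K_0},\qquad
H=\begin{pmatrix}Q&B^T\\ B&\lambda\lambda^T\end{pmatrix},\qquad \delta=\det H .
$$

**Definition 2.** A *lift* of a feasible point $(y,t)$ is a set $K$ together with a zero $(y,\lambda,t)$ of $E_K$. The *test functions* for $K$ are $\delta$ and the *first-order test functions*
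$$\lambda_j\quad(j\in K_0\setminus I),\qquad G_j\quad(j\in\{1,\dots,r\}\setminus K).$$
A lift is *simple* if the components of $E_K$ and the test functions vanishing at it have linearly independent differentials with respect to $z$.

The points that have a lift are exactly the generalized critical points. Since $E_K$ has one more unknown than it has components, at most one test function vanishes at a simple lift.

**Claim 1.** *A generalized critical point has one of the five types if and only if all its lifts are simple.*

The next two claims concern the data (5).

**Claim 2.** *Consider a lift with $0<t<1$, or with $t=1$ and $\lambda_0\ne\lambda_r$. The components of $E_K$ and the first-order test functions vanishing at it have linearly independent differentials with respect to $(y,\lambda,\pi)$.*

**Claim 3.** *For almost all $\pi$, every lift with $0<t<1$ is simple.*

**Proof of Theorem 1.** Only the data on the ball $\|x\|^2\le p$ matter, and all lifts with $0\le t\le1$ lie in fixed compact sets. Let a sequence of data outside $\mathcal R$ converge in $C^3$ on this ball. By Claim 1, each term has a lift that is not simple. Along a subsequence these lifts converge, and they have the same $K$ and the same vanishing test functions.

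The differentials in Definition 2 involve at most three derivatives of the data, and linear dependence passes to the limit. So the limit is a lift that is not simple, and the limit data lie outside $\mathcal R$. Hence $\mathcal R$ is open for the $C^3$ seminorm on the ball, and therefore strongly open.

For density, multiply the perturbations in Proposition 1 by a fixed smooth function that has compact support and equals $1$ near the ball. This does not affect membership of $\mathcal R$, and the products tend to zero in the strong topology as $\pi\to0$. The failure of density under (E1) or (E2) is shown in Section 4. $\square$

Proposition 1 also contains the perturbation result of [6], where $\kappa\|x\|^2$ is replaced by an arbitrary quadratic form. The exceptional set of that family is closed because $\mathcal R$ is open. It is null by Fubini's theorem, on fixing the trace-free part of the form.

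We use the following version of Sard's theorem (cf. [1]).

**Parametrized Sard theorem.** *Let $\Psi:\mathbb R^a\times\mathcal P\to\mathbb R^b$ be $C^k$, with $k>\max\{0,a-b\}$. For almost all $\pi$, the derivative $D_z\Psi$ is onto at every zero $(z,\pi)$ at which $D_{(z,\pi)}\Psi$ is onto. In particular, for these $\pi$ there is no such zero if $b>a$.*

Indeed, such zeros form a $C^k$ manifold of dimension $\dim\mathcal P+a-b$. The exceptional $\pi$ are the critical values of its projection to $\mathcal P$, and these form a null set by [12].

## 3 Proof of the claims.

At a lift, $\ker D_zE_K$ consists of the vectors $(\eta,\nu,\theta)$ with

$$
Q\eta+B^T\nu+\theta\,(D_tD_yL)^T=0,\qquad D_yG_K\,\eta+\theta\,D_tG_K=0,\qquad\lambda^T\nu=0.\tag{6}
$$

Since $\lambda^TB=0$, the kernel of $H$ consists of the vectors $(\eta,\nu)$ with

$$
Q\eta+B^T\nu=0,\qquad B\eta=0,\qquad\lambda^T\nu=0.\tag{7}
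$$

We record three facts. The first two are read off from (6) and (7).

**(a)** $\ker H\times\{0\}\subseteq\ker D_zE_K$. If $\lambda_0\ne0$, then $T_{K_0}=T_K$, and $\ker H\times\{0\}$ is the set of all solutions of (6) with $\theta=0$.

**(b)** If $\ker B^T=\mathbb R\lambda$, then $(\eta,\nu)\mapsto\eta$ maps $\ker H$ isomorphically onto the null space of $Q|T_{K_0}$. If $\ker B^T$ is larger, then $\delta=0$.

**(c)** If $\ker H$ is a line $\mathbb R\zeta$, the adjugate of $H$ is a nonzero multiple of $\zeta\zeta^T$. So the differential of $\delta$ is a nonzero multiple of that of $\zeta^TH\zeta$, with $\zeta$ held fixed.

**Proof of Claim 1.** Suppose first that the LICQ fails, and take a lift with $K=A$ and $\lambda_0=0$. It is simple exactly when $Z=\emptyset$, $D_z(E_A,\lambda_0)$ is invertible, and $\delta\neq0$.

If $D_tL=0$, the rows of $D_zG_A$ are dependent. If $D_tL\ne0$, multiplying the second equation of (6) by $\lambda_A^T$ gives $\theta=0$. Setting also $\nu_0=0$ in (6), we see that $D_z(E_A,\lambda_0)$ is invertible exactly when $D_tL\neq0$, $D_yG_A$ has rank $|A|-1$, and $Q|T_A$ is nondegenerate.

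In that case $T_{A_0}$ is the $Q$-orthogonal complement of $\eta^*$ in $T_A$. By (b), $\delta\ne0$ means that $\eta^*\ne0$ and that $Q$ is nondegenerate on this complement, that is, $Q(\eta^*,\eta^*)\ne0$. So the lift is simple exactly at a point of Type 4. Such a point has no other lift, up to the sign of $\lambda$, because $\ker B^T=\mathbb R\lambda$ and $Z=\emptyset$.

Now let the LICQ hold. Up to sign, the lifts correspond to the sets $K$ with $A\setminus Z\subseteq K\subseteq A$, and exactly $|Z|$ first-order test functions vanish at each. If $|Z|\ge2$, no lift is simple and no type applies.

Let $Z=\{j\}$. Simplicity requires $\delta\ne0$ at both lifts. By (b), this is the nondegeneracy of $Q$ on $T_A$ and $T_{A\setminus\{j\}}$. By (a), $E_{A\setminus\{j\}}=0$ then defines a regular curve parametrized by $t$, lying over $\tilde y(t)$. So $(E_{A\setminus\{j\}},G_j)$ has an invertible derivative exactly when $\gamma\ne0$. This system is the restriction of $E_A$ to $\lambda_j=0$, so the same holds for $(E_A,\lambda_j)$. We obtain precisely Type 2.

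Let $Z=\emptyset$. If $\delta\ne0$, the lift is simple by (a), and the point is of Type 1 by (b). If $\delta=0$, then by (a) the lift is simple exactly when

1. $\ker H$ is a line $\mathbb R\zeta$;
2. (6) has no solution with $\theta=1$;
3. $D_z\delta\,(\zeta,0)\neq0$.

By (b), condition 1 says that the null space of $Q|T_A$ is a line $\mathbb R\eta$. Then $\zeta=(\eta,\nu)$ with $\nu=(0,\mu)+\tau\lambda$ for some $\tau\in\mathbb R$.

In condition 2 we may replace the last equation of (6) by $\nu_0=0$, by adding a multiple of $\lambda$ to the unknown $\nu$. The resulting system has a symmetric matrix with kernel $\mathbb R(\eta,\mu)$. It is therefore unsolvable exactly when $\beta_2\ne0$.

Finally, $Q(\eta,\eta)=0$, so the derivative of $\zeta^TH\zeta$ along $(\zeta,0)$ is
$$D_y^3L(\eta,\eta,\eta)+3\sum_{i\in A_0}\nu_iD_y^2G_i(\eta,\eta)=\beta_1+3\tau Q(\eta,\eta)=\beta_1 .$$
By (c), conditions 1–3 describe precisely Type 3. $\square$

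The special form (4) enters from now on. Put $\sigma=\lambda_0-\lambda_r$. Then

$$
\frac{\partial L}{\partial u_i}=2\sigma u_i-2\lambda_0u_i^0+(1-t)\lambda_i,\qquad D_u^2L=2\sigma\,\mathrm{Id}.\tag{8}
$$

Suppose $\sigma=0$ at a lift with $t<1$. Then $\lambda_r=\lambda_0$ and $(1-t)\lambda_i=2\lambda_0u_i^0$ for $1\le i\le q$. Since $\lambda\neq0$, we have $\lambda_0\ne0$, and (2) gives $\lambda_i\ne0$ for all $i>m$. Hence, at any lift,

$$
t<1\ \text{ and }\ \lambda_i=0\text{ for some }m<i\le r\quad\Longrightarrow\quad\sigma\ne0.\tag{9}
$$

We say that a variation *moves* a function if the corresponding directional derivative is nonzero. When proving independence of differentials, we may discard any function that some variation moves alone.

**Proof of Claim 2.** Let $\bar x$ be the $x$-coordinate of the lift. We first make three reductions, which need only $t>0$.

* Rescaling $\lambda$ moves $\|\lambda\|^2-1$ alone.
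* For $1\le i\le q$, adding a constant to $c_i$ moves $G_i$ alone.
* Some $\lambda_k$ with $0\le k\le q$ is nonzero, since $D_yG_r\ne0$ where $G_r=0$. Adding $x_l-\bar x_l$ to $c_k$ moves $\partial L/\partial x_l$ alone.

There remain the components of $D_uL$, the vanishing test functions $\lambda_j$, and $G_r$ if it vanishes.

Let $U=\{i\mid m<i\le q,\ \lambda_i=0\}$ if $t<1$, and $U=\{1,\dots,q\}$ if $t=1$. For $i\in\{1,\dots,q\}\setminus U$, the variable $\lambda_i$ moves only $\partial L/\partial u_i$ among the remaining functions, so we discard these too. If $U=\emptyset$, we are left with some coordinates $\lambda_j$ and possibly $G_r(y)$, and the claim follows.

Otherwise $\sigma\ne0$, by (9) or by hypothesis. By (8), the vanishing $\lambda_j$ and the functions $\partial L/\partial u_i$, $i\in U$, have independent differentials. On their local zero manifold we have $u_U=\rho u^0_U$ with $\rho=\lambda_0/\sigma$, so that
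$$G_r=p-\|y'\|^2-\rho^2\|u_U^0\|^2,$$
where $y'$ collects the other coordinates of $y$.

It remains to show that this function has a nonzero differential if it vanishes. This is clear if $y'\ne0$. If $y'=0$, then $\rho^2\|u^0_U\|^2=p>\|u^0\|^2$ by (2). Thus $u_U^0\neq0$ and $\rho\notin\{0,1\}$, so $\lambda_0$ and $\lambda_r$ are nonzero. Therefore $\lambda_r$ is a free coordinate on the manifold. It moves $G_r$, because $\partial\rho/\partial\lambda_r=\lambda_0/\sigma^2\ne0$. $\square$

**Proof of Claim 3.** Define
$$\varphi=(1-t)\frac{\partial G_0}{\partial x_1}-t\sum_{i=1}^q\frac{\partial c_i}{\partial x_1}\frac{\partial G_0}{\partial u_i}.$$
The same expression with any of $G_1,\dots,G_q$ in place of $G_0$ is zero. So $\varphi=0$ wherever $D_yG_0$ is a combination of $D_yG_1,\dots,D_yG_q$.

Apply the parametrized Sard theorem, for every $K$, to $(E_K,\lambda_0,\varphi)$ and to $E_K$ extended by any set of test functions. This is allowed: $E_K$ is $C^2$ with $a-b=1$, and the other systems are $C^1$ with $a\le b$. Fix $\pi$ outside the finitely many exceptional sets, and consider a lift with $0<t<1$.

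*The multiplier is unique: $\ker B^T=\mathbb R\lambda$.* The gradients $D_yG_1,\dots,D_yG_q$ are independent, so $\nu\mapsto(\nu_0,\nu_r)$ is injective on $\ker B^T$. If this kernel were larger than a line, the map would take the values $(1,0)$ and $(0,1)$. The first gives $\varphi=0$. The second gives a lift of the same point with $\lambda_0=0$.

At that lift, adding $x_1$ to $c_0$ moves $\varphi$ but not $(E_K,\lambda_0)$. By Claim 2, $D_{(z,\pi)}(E_K,\lambda_0,\varphi)$ is then onto. This system has more equations than unknowns, contrary to the choice of $\pi$.

*The lift is simple.* Let $\Psi$ consist of $E_K$ and the vanishing first-order test functions. By Claim 2 and the choice of $\pi$, $D_z\Psi$ is onto. So we may assume $\delta=0$. Since $\ker D_zE_K$ is a line, (a) shows that $\ker H$ is spanned by one vector $\zeta=(\eta,\nu)$. By (b), $\eta\ne0$ and $Q(\eta,\eta)=0$.

Write $\eta=(\xi,\omega)$ according to $y=(x,u)$. Suppose $\xi=0$. Then $B\eta=0$ gives $\omega_i=0$ for $i\in K\setminus\{r\}$, so some index $i$ with $m<i\le q$ lies outside $K$. By (8) and (9), $Q(\eta,\eta)=2\sigma\|\omega\|^2\ne0$, a contradiction. Hence $\xi\ne0$.

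Let $\bar x$ be the $x$-coordinate of the lift. There are two cases.

* If $\lambda_0\ne0$, add $\varepsilon\|x-\bar x\|^2$ to $c_0$. This changes $\zeta^TH\zeta$ by $2\varepsilon t\lambda_0\|\xi\|^2$.
* If $\lambda_0=0$, then $D_z(E_K,\lambda_0)$ is invertible, so $\nu_0\ne0$ by (a). Add $\varepsilon\xi^Tx$ to $c_0$. This changes $\zeta^TH\zeta$ by $2\varepsilon t\nu_0\|\xi\|^2$.

In either case the variation lies in $\mathcal P$ and, by (c), moves $\delta$ but not $\Psi$. So $D_{(z,\pi)}(\Psi,\delta)$ is onto. By the choice of $\pi$, so is $D_z(\Psi,\delta)$, and the lift is simple. $\square$

Under (3), Proposition 1 follows from Claims 1 and 3 and the next lemma.

**Lemma 1.** *If $x^0\ne x^1$, every generalized critical point with $t=0$ is of Type 1. If $s\ge1$, then for almost all $\pi$ every lift with $t=1$ is simple.*

**Proof.** Let $t=0$. The gradients of the active constraints $G_i=u_i$ are distinct coordinate vectors, orthogonal to $y$. So the LICQ holds, and we may scale $\lambda$ to have $\lambda_0=1$. The equation $D_xL=0$ reads $\sigma x=x^0\neq0$. Hence $\sigma\neq0$, and $Q=2\sigma\,\mathrm{Id}$ is definite.

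For an active index $i$ with $m<i\le q$, (8) gives $\lambda_i=2u_i^0\ne0$. If $\lambda_r=0$, then $x=x^0$ and each $u_i$ is $0$ or $u_i^0$, so $G_r>0$ by (2). Thus $Z=\emptyset$.

Let $t=1$. For $\emptyset\ne S\subseteq\{1,\dots,q\}$, the system

$$
\mu^TDc_S(x)=0,\qquad c_S(x)=0,\qquad\|\mu\|^2=1\tag{10}
$$

has more equations than unknowns $(x,\mu)$. At each solution, its derivative with respect to $(x,\mu,\pi)$ is onto, by the three reductions in the proof of Claim 2. So for almost all $\pi$ it has no solution, and no lift with $t=1$ has $\lambda_0=\lambda_r=0$. Since (8) gives $\sigma u=\lambda_0u^0$ with $u^0\ne0$, it follows that $\sigma\ne0$.

Now apply Claim 2, and the parametrized Sard theorem with $t=1$ fixed, to $E_K$ extended by any set of first-order test functions. The system $E_K$ is already square in $(y,\lambda)$. So for almost all $\pi$, at every lift no first-order test function vanishes and $D_{(y,\lambda)}E_K$ is invertible. By (a), $\delta\ne0$, and the lift is simple. $\square$

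## 4 Examples and remaining cases.

Condition (3) was used only in Lemma 1. We first complete the proof of Proposition 1 when (3) fails but neither (E1) nor (E2) holds.

*The end point $t=0$ when $x^0=x^1$ and $n=1$.* The only new possibility is $\sigma=0$. By (9), all $r=n+q$ constraints are then active, with nonzero multipliers. So $T_A=\{0\}$, and the point is of Type 1.

*The end point $t=1$ when $s=0$, and $m>n$ or $m\le1$.* If $m>n$, every zero of $h$ gives a solution of (10). So for almost all $\pi$ there are no feasible points.

Let $m\le1$. It suffices to extend the conclusion of Claim 2, for almost all $\pi$, to the lifts with $\sigma=0$. Since (10) has no solution, these have $\lambda_0=\lambda_r\ne0$. After the three reductions only $D_uL=2\sigma u$ and $G_r$ remain. If $m=0$ there is nothing more to prove. If $m=1$ and $u\ne0$, then $\lambda_r$ moves $2\sigma u$ alone, which gives the conclusion.

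If $m=1$ and $u=0$, replace the component $2\sigma u$ of $E_K$ by the two components $\sigma$ and $u$. The reductions still apply, and $\sigma,u,G_r$ have independent differentials because $\|x\|^2=p$. The new system has more equations than unknowns $(y,\lambda)$, so for almost all $\pi$ this case does not occur. This proves Proposition 1.

It remains to show that density fails under (E1) and (E2). Suppose that a sphere of positive dimension consists of lifts with the same $K$, $\lambda$ and $t$, and that $\lambda_0\neq0$. By (a), $\delta$ vanishes on the sphere. The square system $(E_K,\delta)$ then has zeros that are not isolated, so these lifts are not simple. By Claim 1, the data lie outside $\mathcal R$. In the examples, multipliers are given before normalization.

**Example 1.** Assume (E1), so that $x^0=0$. At $t=0$, every point $(x,0)$ with $\|x\|^2=p$ is critical, with $\lambda_0=\lambda_r=1$ and $\lambda_i=2u_i^0$ for $1\le i\le q$. These points form a sphere of dimension $n-1\ge1$, whatever the data. Hence $\mathcal R$ is empty.

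**Example 2.** Assume (E2), so that $u^0=0$, and take $f=0$ and $h_i=x_i$ for $1\le i\le m$. The origin is a nondegenerate critical point of $f-\|x\|^2$ on $\{h=0\}$, and the LICQ holds there. By the implicit function theorem, for all data sufficiently close to these there are $x$ and $\lambda_1,\dots,\lambda_m$ with
$$\|x\|^2<p,\qquad h(x)=0,\qquad Df(x)-2x^T+\sum_{i=1}^m\lambda_iDh_i(x)=0 .$$
At $t=1$, every point $(x,u)$ with $\|u\|^2=p-\|x\|^2$ is then critical, with $\lambda_0=\lambda_r=1$. These points form a sphere of dimension $m-1\ge1$. Hence $\mathcal R$ misses a nonempty open set.

This completes the proof of Theorem 1.
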